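\documentclass[reqno,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[lem]{Example}
\newcommand{\Proj}{\operatorname{Proj}^f}
\newcommand{\Res}{\operatorname{Res}^f_\varphi}

\title[Sharp lower bounds for Halpern-type iterations]{Sharp lower bounds for Halpern-type iterations of Bregman nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper, we determine how slowly the residual $\rho_n=\|x_n-Sx_n\|$ can decay when two Halpern-type iterations are applied to a Bregman nonexpansive mapping $S$. We construct a Legendre function on $\mathbb R^3$, analytic and strongly convex on the feasible set, for which the classical rate $O(1/n)$ is lost. For this function and the Bregman--Halpern iteration with anchor weights $a/n+O(n^{-2})$, $a>0$, a positive nonincreasing sequence $\{\varepsilon_n\}$ satisfies $\inf_n\rho_n/\varepsilon_n>0$ for some $S$ if and only if $\sum\varepsilon_n^2/n<\infty$. The worst case of $\min_{n\le N}\rho_n$ has order $(\log N)^{-1/2}$, and $\rho_n$ tends to zero with no rate valid for all $S$. For the algorithm of Ghadampour, Soori, Agarwal and O'Regan, the worst case of $\min_{N\le n\le 2N}\rho_n$ has order $N^{-1/2}$ when the anchor weights have order $1/n$, and order at least $(N\log N)^{-1/2}$ for every admissible choice of parameters. The upper bounds hold on bounded convex subsets of Hilbert spaces on which the Hessian is Lipschitz and uniformly positive definite.
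\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a closed convex subset of a reflexive Banach space $X$, let $f:X\to\mathbb R$ be a Legendre function, and let
$$D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle$$
be its Bregman distance. A mapping $S:C\to C$ is Bregman nonexpansive if
\begin{equation}\label{BN}
D_f(Sx,Sy)\le D_f(x,y),\qquad x,y\in C.
\end{equation}
We write $F(S)$ for its set of fixed points and $\Proj_C$ for the Bregman projection onto $C$. Given an anchor $u$, a point $x_1\in C$ and weights $\alpha_n\in(0,1)$, the Bregman--Halpern iteration is
\begin{equation}\label{H}
x_{n+1}=\Proj_C\nabla f^*\big(\alpha_n\nabla f(u)+(1-\alpha_n)\nabla f(Sx_n)\big).
\end{equation}
We measure the progress of an iteration by the residual $\rho_n=\|x_n-Sx_n\|$.

For $f=\frac12\|\cdot\|^2$ on a Hilbert space, \eqref{H} is the method of Halpern \cite{Hal}. Wittmann \cite{Wit} proved its strong convergence for weights such as $1/(n+1)$. Sabach and Shtern \cite{SS} and Lieder \cite{Lie} obtained $\rho_n=O(1/n)$ for suitable weights of order $1/n$. The optimal bounds in normed spaces, which have the same order, are due to Contreras and Cominetti \cite{CC}, and Bravo, Cominetti and Lee \cite{BCL} extended them to Lipschitz mappings. Cheval and Leu\c{s}tean \cite{CL} proved the rate $O(1/n)$ for several other Halpern-type schemes.

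For general $f$, Suantai, Cho and Cholamjiak \cite{SCC} proved strong convergence of Halpern's iteration for Bregman strongly nonexpansive mappings, and Pischke and Kohlenbach \cite{PK} gave quantitative results for that class. The class is defined by comparison with fixed points only. Dragomir et al.\ \cite{DTAB} showed that acceleration is impossible in a different Bregman problem, relatively smooth minimization, when $f$ is part of the worst-case instance.

Ghadampour, Soori, Agarwal and O'Regan \cite{GSAO} worked with the two-point condition \eqref{BN}. Their algorithm, recalled in \eqref{G} below, combines an anchor with extragradient, resolvent and Mann steps. They proved that it converges strongly to a common solution of two equilibrium problems and a fixed point problem. Their theorem gives no rate, and their proof uses \eqref{BN} only when one of the two points is fixed. In the norm setting, the two-point condition is what yields the rate $O(1/n)$ and makes Mann steps unnecessary.

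In this paper, motivated by \cite{GSAO}, we ask how much of this survives for Bregman distances. We construct one function $f$ on $\mathbb R^3$, one compact convex set $C$ and one point $u=x_1\in C$ for which the following statements hold.
\begin{enumerate}
\item For \eqref{H} with $\alpha_n=a/n+O(n^{-2})$, $a>0$, the worst case over $S$ of $\min_{n\le N}\rho_n$ has exact order $(\log N)^{-1/2}$. The residuals of a single mapping can dominate a multiple of a positive nonincreasing sequence $\{\varepsilon_n\}$ if and only if $\sum\varepsilon_n^2/n<\infty$. The iterates always converge, but along a subsequence $\rho_n$ can tend to zero arbitrarily slowly.
\item For the algorithm of \cite{GSAO} with anchor weights of order $1/n$, the worst case of $\min_{N\le n\le2N}\rho_n$ has exact order $N^{-1/2}$. For every admissible choice of parameters it is at least a constant times $(N\log N)^{-1/2}$.
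\end{enumerate}
Thus, for the fixed point problem, the Mann steps of \cite{GSAO} are not needed for convergence here, but they turn a logarithmic rate into a polynomial one. No admissible tuning restores $O(1/n)$. The upper bounds hold whenever $X$ is a Hilbert space, $C$ is bounded, and $\nabla^2f$ is Lipschitz and uniformly positive definite on $C$. We know of no earlier lower bound for these iterations under \eqref{BN} beyond those inherited from the quadratic case. Our lower bounds concern these iterations, not arbitrary algorithms.

\section{Preliminaries}

From now on $X$ is a real Hilbert space and $C\subset X$ is nonempty, bounded, closed and convex. As in \cite{GSAO}, $f:X\to\mathbb R$ is a strongly coercive Legendre function, and on bounded sets it is bounded, uniformly Fr\'echet differentiable and totally convex. In finite dimension, by compactness, every differentiable strictly convex $f$ with $f(x)/\|x\|\to\infty$ has these properties. We have $\nabla f^*=(\nabla f)^{-1}$ and the three-point identity
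\begin{equation}\label{three}
D_f(y,z)=D_f(y,x)+D_f(x,z)+\langle y-x,\nabla f(x)-\nabla f(z)\rangle .
\end{equation}
We call $w=\nabla f^*(\sum_it_i\nabla f(a_i))$, where $t_i\ge0$ and $\sum_i t_i=1$, a \emph{dual average} of the points $a_i$. By \eqref{three},
\begin{equation}\label{avg}
D_f(p,w)=\sum_it_i\big(D_f(p,a_i)-D_f(w,a_i)\big),\qquad p\in X.
\end{equation}
The point $x=\Proj_Cz$ minimizes $D_f(\cdot,z)$ over $C$. For all $y\in C$ it satisfies
\begin{equation}\label{proj}
\langle x-y,\nabla f(x)-\nabla f(z)\rangle\le0,\qquad D_f(y,x)\le D_f(y,z).
\end{equation}

We say that $f$ is \emph{regular on $C$} if it is of class $C^2$ near $C$, its Hessian is Lipschitz on $C$, and $\mu I\preceq\nabla^2f\preceq LI$ on $C$ for some $\mu,L>0$. Then
\begin{equation}\label{equiv}
\tfrac\mu2\|x-y\|^2\le D_f(x,y)\le\tfrac L2\|x-y\|^2,\qquad x,y\in C,
\end{equation}
and every Bregman nonexpansive mapping of $C$ is $\sqrt{L/\mu}$-Lipschitz.

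Next we recall the setting of \cite{GSAO}. The bifunctions $g,\varphi:C\times C\to\mathbb R$ are monotone, vanish on the diagonal, and are convex and lower semicontinuous in the second variable. In addition, $\varphi$ is upper hemicontinuous in the first variable, while $g$ is jointly weakly continuous, is subdifferentiable in the second variable, and satisfies
$$g(x,y)+g(y,z)\ge g(x,z)-c_1D_f(y,x)-c_2D_f(z,y)$$
with constants $c_1,c_2>0$. The resolvent $\Res x$ is the unique $z\in C$ such that $\varphi(z,y)+\langle y-z,\nabla f(z)-\nabla f(x)\rangle\ge0$ for all $y\in C$. Put
$$EP(g)=\{p\in C:g(x,p)\le0\text{ for all }x\in C\},\qquad \Omega=F(S)\cap EP(g)\cap F(\Res).$$
The algorithm is
\begin{equation}\label{G}
\left\{\begin{aligned}
y_n&=\operatorname{argmin}\{\lambda_ng(x_n,y)+D_f(y,x_n):y\in C\},\\
z_n&=\operatorname{argmin}\{\lambda_ng(y_n,y)+D_f(y,x_n):y\in C\},\\
v_n&=\nabla f^*\big(\delta_n\nabla f(\Res x_n)+(1-\delta_n)\nabla f(\Res z_n)\big),\\
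w_n&=\nabla f^*\big(\gamma_{n,1}\nabla f(v_n)+\gamma_{n,2}\nabla f(z_n)+\gamma_{n,3}\nabla f(Sz_n)\big),\\
u_n&=\Res w_n,\qquad k_n=\nabla f^*\big(\beta_n\nabla f(w_n)+(1-\beta_n)\nabla f(Sw_n)\big),\\
x_{n+1}&=\Proj_C\nabla f^*\big(\alpha_{n,1}\nabla f(u)+\alpha_{n,2}\nabla f(x_n)\\
&\hspace{3.2cm}+\alpha_{n,3}\nabla f(u_n)+\alpha_{n,4}\nabla f(k_n)\big).
\end{aligned}\right.
\end{equation}
It is well defined as long as $w_n\in C$. We call its parameters \emph{admissible} if they satisfy the conditions of \cite[Theorem 3.1]{GSAO}. That is, $\alpha_{n,i},\gamma_{n,i},\beta_n,\delta_n\in(0,1)$, and
\begin{enumerate}
\item[(i)] $\sum_i\alpha_{n,i}=1$, $\alpha_{n,1}\to0$, $\sum_n\alpha_{n,1}=\infty$ and $\liminf_n\alpha_{n,2}\alpha_{n,3}>0$;
\item[(ii)] $\sum_i\gamma_{n,i}=1$ and $\liminf_n\gamma_{n,i}\gamma_{n,j}>0$ for $i\ne j$;
\item[(iii)] $\{\lambda_n\}$ lies in a compact subinterval of $(0,\min\{1/c_1,1/c_2\})$;
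\item[(iv)] $\liminf_n\beta_n(1-\beta_n)>0$.
\end{enumerate}

The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on $f,C,u,c_1,c_2$ and the parameter sequences, but never on $S$, $n$ or $N$.

\begin{lem}[\cite{ERR,RS}; see also \cite{GSAO}]\label{known}
If $p\in\Omega$, then $D_f(p,\Res x)\le D_f(p,x)$ for all $x\in X$, and the points in \eqref{G} satisfy
$$D_f(p,z_n)\le D_f(p,x_n)-(1-\lambda_nc_1)D_f(y_n,x_n)-(1-\lambda_nc_2)D_f(z_n,y_n).$$
\end{lem}

The next lemma is also known (compare \cite{NWY}). It shows that the hypothesis $\hat F(S)=F(S)$ of \cite{GSAO}, on asymptotic fixed points, holds automatically here.

\begin{lem}\label{demi}
Let $f$ be regular on $C$ and let $S:C\to C$ be Bregman nonexpansive. Then $F(S)$ is closed and convex. If $a_j\in C$, $a_j\rightharpoonup z$ and $\|a_j-Sa_j\|\to0$, then $Sz=z$.
\end{lem}

\begin{proof}
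For each $y\in C$, the function $A_y=D_f(\cdot,Sy)-D_f(\cdot,y)$ is continuous and affine, and $F(S)=\{x\in C:A_y(x)\le0\text{ for all }y\in C\}$. Moreover, $A_z(a_j)\le D_f(a_j,Sz)-D_f(Sa_j,Sz)\to0$. Hence $D_f(z,Sz)=A_z(z)\le0$.
\end{proof}

We also need to estimate the effect of one anchor step on both arguments of $D_f$. Put $\Phi=D_f(\cdot,u)$. This function is bounded and Lipschitz on $C$.

\begin{lem}\label{step}
Let $f$ be regular on $C$, $s\in C$, $\alpha\in(0,1)$ and $\ell=\alpha/(1-\alpha)$. Put $x=\Proj_C\nabla f^*(\alpha\nabla f(u)+(1-\alpha)\nabla f(s))$. Then $\|x-s\|\le K\ell$, and for all $y\in C$,
\begin{align}
(1+\ell)D_f(y,x)&\le D_f(y,s)+\ell(\Phi(y)-\Phi(x)),\label{left}\\
D_f(x,y)&\le D_f(s,y)+\ell(\Phi(y)-\Phi(x))+K\ell\|x-y\|^2+K\ell^2.\label{right}
\end{align}
Here $K$ depends only on $f$, $C$ and $u$.
\end{lem}

\begin{proof}
By \eqref{proj} and \eqref{three},
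\begin{equation}\label{vi}
\langle x-y,\nabla f(x)-\nabla f(s)\rangle\le\ell\big(\Phi(y)-\Phi(x)-D_f(y,x)\big).
\end{equation}
Taking $y=s$ gives $\mu\|x-s\|^2\le K\ell\|x-s\|$. The left side of \eqref{vi} is at least $D_f(y,x)-D_f(y,s)$ by \eqref{three}, which proves \eqref{left}. Similarly,
$$D_f(x,y)-D_f(s,y)\le\langle x-s,\nabla f(x)-\nabla f(y)\rangle .$$
This inner product differs from $\langle x-s,\nabla^2f(x)(x-y)\rangle$ by at most $K\|x-s\|\|x-y\|^2$. The left side of \eqref{vi} differs from the same number by at most $K\|x-s\|^2\|x-y\|$. This proves \eqref{right}.
\end{proof}

\section{Main results}

\subsection{The construction}

Let $X=\mathbb R\times\mathbb C\cong\mathbb R^3$, write $a_+=\max\{a,0\}$, and put
$$\psi(\eta,\xi)=\eta+\tfrac12|\xi|^2+\tfrac12\big(\eta+\tfrac12|\xi|^2-1\big)_+^2+\tfrac12(1-\eta)_+^2 .$$
This is a sum of differentiable convex functions, and $\psi\ge\eta+\frac12|\xi|^2+\frac12(\eta-1)^2$. It is strictly convex, because it contains the term $\frac12|\xi|^2$ and $\partial_\eta\psi$ is strictly increasing in $\eta$. By \cite[Theorem 26.6]{Roc}, its conjugate is finite, differentiable, strictly convex and strongly coercive.

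Write $[h,\xi]$ for the point $(h,h\xi)\in X$, and call $h$ its \emph{height}. In Sections 3.1 and 3.2 we fix
\begin{equation}\label{data}
f=\psi^*,\qquad C=\{[h,\xi]:2\le h\le200,\ |\xi|\le1\},\qquad x_1=u=[200,0].
\end{equation}
The set $C$ is a truncated circular cone. For $\eta>1$ and $h=\eta+\frac12|\xi|^2$ we have $\psi=\frac12(h^2+1)$ and $\nabla\psi=[h,\xi]$. Hence $f(h,v)=\frac12(h^2+|v|^2/h-1)$ near $C$, and on $C$
\begin{equation}\label{formula}
\begin{gathered}
\nabla f[h,\xi]=(\eta,\xi),\qquad \eta=h-\tfrac12|\xi|^2,\\
2D_f([h,\xi],[h',\xi'])=(h-h')^2+h|\xi-\xi'|^2 .
\end{gathered}
\end{equation}
In particular, $f$ is analytic near $C$ and regular on $C$.

The idea is visible in \eqref{formula}. An anchor step shrinks $\xi$ but raises $h$, and this enlarges Bregman distances in the $\xi$-direction. A mapping that lowers $h$ again can spend the gain on enlarging $\xi$. The anchor then feeds an oscillation that it would damp in the quadratic case.

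A \emph{profile} is a pair of continuous functions $r,R:[0,\infty)\to[0,\frac16]$ with the following properties: $r$ is concave and nondecreasing; $r(0)=0$; $0<R\le r$ on $(0,\infty)$; $tR(t)$ is nondecreasing; $R(t)/t$ is nonincreasing; and
\begin{equation}\label{budget}
9\int_0^{200}r(s)R(s)\,\frac{ds}s\le1 .
\end{equation}
Then $R$ is locally Lipschitz on $(0,\infty)$ and $|tR'(t)|\le R(t)$ almost everywhere. Put
$$H(t)=3+t+9\int_0^tr(s)R(s)\,\frac{ds}s .$$
To a point $[h,\xi]\in C$ we attach four quantities:
\begin{itemize}
\item $t=H^{-1}(h)$ if $h\ge3$, and $t=0$ if $h\le 3$;
\item $\sigma=h-t$;
\item the unique $\tau\ge0$ such that $(1+\tau)r(\tau)=|\xi|$;
\item $\zeta=\xi/(1+\tau)$, so that $|\zeta|=r(\tau)$.
\end{itemize}
Both $t$ and $\sigma$ are nondecreasing functions of $h$. By \eqref{budget}, $2\le\sigma\le4$, and $\sigma\ge3$ when $h\ge3$.

Let $P_a$ be the metric projection of $\mathbb C$ onto $\{|\xi|\le a\}$. For $\theta\in(0,\pi]$ and $\delta\in(0,1]$, define
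\begin{equation}\label{defS}
\begin{aligned}
T_0[h,\xi]&=\Big[\sigma,\ e^{i\theta}\Big(\zeta+\frac t{40}P_{R(t)}\zeta\Big)\Big],\\
T_1[h,\xi]&=\big[h-k,\ P_1(\xi+10^{-4}k^2)\big],\qquad k=(h-200+\delta)_+,\\
S&=T_0T_1 .
\end{aligned}
\end{equation}
Since $1+t/40\le6$ and $|\zeta|\le\frac16$, these mappings take $C$ into $C$. The mapping $T_1$ is the identity at heights up to $200-\delta$. Its only role is to move the starting point off the axis. One checks directly that $F(S)=\{[h,0]:2\le h\le3\}$.

\begin{lem}\label{nonexp}
The mappings $T_0$, $T_1$ and $S$ are Bregman nonexpansive.
\end{lem}

\begin{proof}
Let $x=[h,\xi]$ and $x'=[h',\xi']$, and mark the quantities attached to $x'$ by primes. We first treat $T_0$. Put $d=|\zeta-\zeta'|$ and $G=|\int_{t'}^tR(s)\,ds|\le|t-t'|$. Since $r$ is nondecreasing,
\begin{equation}\label{firm}
\begin{aligned}
|\xi-\xi'|^2&\ge d^2+2\langle\zeta-\zeta',\tau\zeta-\tau'\zeta'\rangle\\
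&=(1+\tau+\tau')d^2+(\tau-\tau')(|\zeta|^2-|\zeta'|^2)\ge(1+\tau+\tau')d^2 .
\end{aligned}
\end{equation}
The derivative of $s\mapsto s\min\{|\zeta'|,R(s)\}$ has modulus at most $2R(s)$. So the $\xi$-coordinates of $T_0x$ and $T_0x'$ differ by at most $(1+t/40)d+G/20$. As $\sigma\le4$ and $t\le200$, we have $\sigma(1+t/40)^2\le\sigma+0.7t\le h-t/4$. Hence
$$\sigma\big((1+t/40)d+G/20\big)^2\le(h-t/4)d^2+3dG+(t-t')^2 .$$
Also $|h-h'|=|\sigma-\sigma'|+|t-t'|$. With \eqref{formula}, \eqref{firm} and $h\ge2$, this gives
\begin{equation}\label{gap}
2D_f(x,x')-2D_f(T_0x,T_0x')\ge\big(\tfrac t4+2\tau+2\tau'\big)d^2+J-3dG,
\end{equation}
where $J=2|t-t'||\sigma-\sigma'|$.

We show that the right side of \eqref{gap} is nonnegative. We may assume that $E=\max\{t,t'\}>0$. By concavity, $r(s)/s\ge r(E)/E$ for $s\le E$, so $|\sigma-\sigma'|\ge9r(E)G/E$. Since $G\le r(E)|t-t'|$,
$$J\ge18|t-t'|\,r(E)G/E\ge18G^2/E .$$

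\emph{Case 1: $\max\{t,\tau,\tau'\}\ge E/2$.} The right side of \eqref{gap} is then at least $Ed^2/8+18G^2/E-3dG\ge0$.

\emph{Case 2: $\max\{t,\tau,\tau'\}<E/2$.} Then $|t-t'|\ge E/2$ and $d\le r(\tau)+r(\tau')\le2r(E)$. Hence $J\ge9r(E)G\ge3dG$.

For $T_1$, put $\Delta=|k-k'|$ and $d=|\xi-\xi'|\le2$. Both $k$ and $h-k$ are nondecreasing in $h$, so the squared difference of the heights decreases by at least $\Delta^2$. Since $k,k'\le1$, we have $|k^2-k'^2|\le\Delta\min\{2,2k+\Delta\}$. Therefore
\begin{align*}
(h-k)\big(d+10^{-4}|k^2-k'^2|\big)^2&\le(h-k)d^2+0.04\,d\Delta(2k+\Delta)+0.01\Delta^2\\
&\le hd^2+\Delta^2 .
\end{align*}
Thus $T_1$ is Bregman nonexpansive, and so is the composition $S$.
\end{proof}

Let $Q$ be the set of points of $C$ with $\eta\ge2$. The set
$$\nabla f(Q)=\{(\eta,\xi):\eta\ge2,\ |\xi|\le1,\ \eta+\tfrac12|\xi|^2\le200\}$$
is convex, so $Q$ is closed under dual averages. The height $\eta+\frac12|\xi|^2$ is convex in $(\eta,\xi)$, so the height of such an average is at most the average of the heights. Moreover, $S(Q)\subset Q$. Indeed, if $h\le3$, then $S$ preserves $h$ and does not increase $|\xi|$; if $h>3$, then the image has $\eta\ge3-\frac12$.

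For $x=[h,\xi]\in Q$ with $h\le5$, put
$$\omega(x)=\frac{\xi}{100-\eta}\in\mathbb C .$$
The denominator lies in $[95,98]$. Both numerator and denominator are affine in $\nabla f(x)$. Hence the value of $\omega$ at a dual average of such points is a convex combination of its values at those points.

\begin{lem}\label{amp}
Let $x=[h,\xi]\in Q$ with $h\le5$. Then
\begin{equation}\label{ampa}
|\omega(Sx)|\ge\min\{|\omega(x)|,\,10^{-4}R(t)\}.
\end{equation}
If $t\le1/N$ for some $N\ge2$, then also
\begin{equation}\label{ampb}
|\omega(Sx)|\ge(1-1/N)^2\min\{|\omega(x)|,\,10^{-4}r(1/N)\}.
\end{equation}
\end{lem}

\begin{proof}
Write $\nabla f(Sx)=(\eta^+,\xi^+)$. We have $t\le2$ and $|\zeta|\le|\xi^+|\le(1+t/40)|\zeta|$. Thus $\eta-\eta^+=t+\frac12(|\xi^+|^2-|\xi|^2)\le9t/8$, and so
\begin{equation}\label{den}
100-\eta^+\le(1+t/80)(100-\eta).
\end{equation}
If $|\zeta|\ge R(t)/100$, then $|\omega(Sx)|\ge10^{-4}R(t)$. Otherwise $r(\tau)<r(t)/100\le r(t/100)$, so $\tau<t/100$. In that case
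$$|\xi^+|=\frac{1+t/40}{1+\tau}\,|\xi|\ge(1+t/80)|\xi|,$$
and \eqref{den} gives $|\omega(Sx)|\ge|\omega(x)|$. This proves \eqref{ampa}.

Now let $t\le1/N$. If $\tau\ge1/N$, then $|\xi^+|\ge r(1/N)$. If $\tau<1/N$, then $|\xi^+|\ge(1-1/N)|\xi|$ and we use \eqref{den}. Both cases give \eqref{ampb}.
\end{proof}

\subsection{Lower bounds}

We treat \eqref{H} and \eqref{G} together, through the scheme
\begin{equation}\label{U}
\begin{aligned}
\nabla f(w_n)&=(1-s_n)\nabla f(x_n)+s_n\nabla f(Sx_n),\\
\nabla f(x_{n+1})&=\alpha_n\nabla f(u)+q_{n,0}\nabla f(x_n)+q_{n,1}\nabla f(Sx_n)+q_{n,2}\nabla f(Sw_n).
\end{aligned}
\end{equation}
Here $s_n\in(0,1]$, the four weights in the second line are nonnegative with sum $1$, $\alpha_n\to0$, and $q:=\inf_nq_{n,1}>0$. For the mappings \eqref{defS}, all $x_n$ and $w_n$ lie in $Q\subset C$, so projecting them onto $C$ has no effect.

Consequently \eqref{H}, with $\alpha_n\to0$, is the case $s_n=1$, $q_{n,1}=1-\alpha_n$. Algorithm \eqref{G} with $g=\varphi=0$ and admissible parameters has $y_n=z_n=v_n=x_n$ and $u_n=w_n$. It is the case
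$$s_n=\gamma_{n,3},\quad\alpha_n=\alpha_{n,1},\quad q_{n,1}=(\alpha_{n,3}+\alpha_{n,4}\beta_n)\gamma_{n,3},\quad q_{n,2}=\alpha_{n,4}(1-\beta_n).$$

In \eqref{defS} we always take $\delta=\min\{q,s_1\}$. For \eqref{H} we take $\theta=\pi$. For \eqref{G} we take $\theta=N^{-1/2}$ with $N\ge2$, as in the classical rotation example for Mann iterations. Write $x_n=[h_n,\xi_n]$, and let $t_n,\sigma_n$ be the quantities attached to $T_1x_n$.

\begin{lem}\label{orbit}
We have $T_1x_n=x_n$ for $n\ge2$ and $T_1w_n=w_n$ for $n\ge1$. Also $\rho_1\ge196$, and
\begin{equation}\label{basic}
h_{n+1}\le h_n-qt_n+200\alpha_n,\qquad\rho_n\ge\min\{\theta,1\}|\xi_n|\qquad(n\ge2).
\end{equation}
There are an integer $n_0\ge2/q$ and $c>0$, depending only on the parameters of \eqref{U}, such that $h_n\le5$ for $n\ge n_0$ and $|\xi_n|\ge c\,r(1)$ for $2\le n\le n_0$.
\end{lem}

\begin{proof}
The mapping $S$ does not increase the height, and its values have height at most $4$. Hence $w_n$ and $Sw_n$ have height at most $h_n$, the point $w_1$ has height at most $200-196s_1$, and
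$$h_{n+1}\le200\alpha_n+q_{n,1}\sigma_n+(1-\alpha_n-q_{n,1})h_n .$$
This gives $h_{n+1}\le200-196q$, and the claims about $T_1$ follow. It also gives the first inequality in \eqref{basic}, and
$$h_{n+1}-4\le(1-q)(h_n-4)+200\alpha_n,$$
which provides $n_0$. Comparing the heights of $u$ and $Su$ gives $\rho_1\ge196$.

For $n\ge2$, the complex component of $Sx_n$ is a nonnegative multiple of $e^{i\theta}\xi_n$, while that of $x_n$ is $h_n\xi_n$. So $\rho_n\ge2|\xi_n|\sin(\min\{\theta,\pi/2\})$, which proves the second inequality in \eqref{basic}.

Let $\xi_n^+$ be the $\xi$-coordinate of $Sx_n$. We claim that $|\xi_{n+1}|\ge q|\xi_n^+|$. For \eqref{H} this is clear. For \eqref{G}, the $\xi$-coordinates of $x_n$, $w_n$ and $Sw_n$ either vanish or make an angle at most $\theta<\pi/2$ with $\xi_n^+$, and the claim follows again. Considering $\tau\le1$ and $\tau>1$ separately gives $|\zeta|\ge\min\{|\xi|/2,r(1)\}$. Therefore
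$$|\xi_2|\ge q\min\{10^{-4}\delta^2/2,r(1)\},\qquad|\xi_{n+1}|\ge q\min\{|\xi_n|/2,r(1)\}\quad(n\ge2).$$
The last assertion follows.
\end{proof}

\begin{lem}\label{key}
Let $\nu\in[0,1]$. If $\nu>0$, assume that $\nu\le n\alpha_n\le\bar a$ for all $n$ and some $\bar a$. There is $c>0$, depending only on $\nu$ and the parameters of \eqref{U}, with the following property. If $N\ge2$, $r_0>0$, and the profile satisfies $R(t)\ge r_0(Nt)^{-\nu}$ for $t\ge1/N$, then
$$\rho_n\ge c\,r_0\min\{\theta,1\}(n/N)^\nu,\qquad1\le n\le2N .$$
\end{lem}

\begin{proof}
Note that $\frac16\ge r(1)\ge r(1/N)\ge r_0$. So Lemma \ref{orbit} settles the indices $n\le n_0$. For $n\ge n_0$ put
$$\chi=1-1/N,\qquad R_n=r_0\max\{1,Nt_n\}^{-\nu},\qquad m_n=\min\{|\omega(x_n)|,10^{-4}R_n\}.$$
By Lemma \ref{amp}, every $x\in Q$ of height at most $h_n$ satisfies
\begin{equation}\label{one}
|\omega(Sx)|\ge\chi^2\min\{|\omega(x)|,10^{-4}R_n\}.
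\end{equation}

Let $\bar x_n$ be the dual average of $x_n,Sx_n,Sw_n$ with weights $q_{n,i}/(1-\alpha_n)$. We claim that $|\omega(\bar x_n)|\ge\chi^5m_n$. For \eqref{H} this follows at once from \eqref{one}. For \eqref{G}, the values of $\omega$ at $x_n$, $w_n$ and $Sw_n$ make angles at most $\theta$ with $\omega(Sx_n)$. Projecting onto that direction and using \eqref{one}, we obtain in turn
$$|\omega(w_n)|\ge\chi^2m_n\cos\theta,\quad|\omega(Sw_n)|\ge\chi^4m_n\cos\theta,\quad|\omega(\bar x_n)|\ge\chi^4m_n\cos^2\theta .$$
Since $\cos^2\theta\ge1-\theta^2=\chi$, the claim holds.

Let $\bar\eta_n$ and $\eta_{n+1}$ be the first coordinates of $\nabla f(\bar x_n)$ and $\nabla f(x_{n+1})$. As $\nabla f(u)=(200,0)$, we have $100-\eta_{n+1}=(1-\alpha_n)(100-\bar\eta_n)-100\alpha_n$. Hence
\begin{equation}\label{pump}
|\omega(x_{n+1})|=\Big(1+\frac{100\alpha_n}{100-\eta_{n+1}}\Big)|\omega(\bar x_n)|\ge(1+\alpha_n)|\omega(\bar x_n)| .
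\end{equation}
Since $1+\alpha_n\ge1+\nu/n\ge(1+1/n)^\nu$, we conclude that
\begin{equation}\label{rec}
|\omega(x_{n+1})|\ge(1+1/n)^\nu\chi^5\min\{|\omega(x_n)|,10^{-4}R_n\}.
\end{equation}

Next we show that
\begin{equation}\label{Rn}
R_n\ge c\,r_0(n/N)^\nu,\qquad n_0\le n\le2N .
\end{equation}
This is clear if $\nu=0$. If $\nu>0$, choose $M\ge2n_0$ with $qM/2\ge200\bar a+1$. It suffices to prove $t_n\le M/n$ for $n\ge n_0$. This holds for $n=n_0$, because $t_{n_0}\le2$. Suppose that it holds for $n$. We have $h_n\le H(t_n)$, and $H(t)-qt$ is nondecreasing. So \eqref{basic} gives
$$h_{n+1}\le H(M/n)-\frac{qM}n+\frac{200\bar a}n\le H(M/n)-\frac{qM}{2n}-\frac1n .$$
On the other hand, $9rR\le1$ and $n\ge2/q$, so
$$H(M/n)-H(M/(n+1))\le\frac M{n^2}+\frac1n\le\frac{qM}{2n}+\frac1n .$$
Thus $t_{n+1}\le M/(n+1)$, and \eqref{Rn} is proved.

Finally, $|\omega(x_{n_0})|\ge c\,r_0$ by Lemma \ref{orbit}. Induction with \eqref{rec} and \eqref{Rn} gives $|\omega(x_n)|\ge c\,r_0\chi^{5n}(n/N)^\nu$ for $n_0\le n\le2N$. Since $\chi^{10N}\ge4^{-10}$ and $|\xi_n|\ge|\omega(x_n)|$, the result follows from \eqref{basic}.
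\end{proof}

We will use the functions
\begin{equation}\label{prof}
r^{(N)}(t)=r_0\min\{Nt,1\},\qquad R^{(N)}(t)=r_0\min\{Nt,(Nt)^{-\nu}\},
\end{equation}
with one of the two choices
\begin{equation}\label{choice}
\text{(a)}\ \ \nu=0,\ \ r_0=\frac1{3\sqrt{1+\log(200N)}};\qquad\text{(b)}\ \ 0<\nu\le1,\ \ r_0=\frac{\sqrt\nu}6 .
\end{equation}
The integral in \eqref{budget} is at most $r_0^2(1+\log(200N))$ in case (a), and at most $r_0^2(1+1/\nu)$ in case (b). So both choices give profiles.

\begin{thm}\label{lowH}
Let $f,C,u,x_1$ be as in \eqref{data}, and let $\{x_n\}$ be generated by \eqref{H} with $\alpha_n\in(0,1)$ and $\alpha_n\to0$. In each statement below, $S:C\to C$ is Bregman nonexpansive and has a fixed point.
\begin{enumerate}
\item[\emph{(i)}] For every $N\ge2$ there is $S$ with $\min_{n\le2N}\rho_n\ge c/\sqrt{\log N}$.
\item[\emph{(ii)}] Suppose that $\inf_nn\alpha_n>0$. For every positive nonincreasing sequence $\{\varepsilon_n\}$ with $\sum\varepsilon_n^2/n<\infty$, there is $S$ with $\inf_n\rho_n/\varepsilon_n>0$.
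\item[\emph{(iii)}] Suppose that $0<\inf_nn\alpha_n\le\sup_nn\alpha_n<\infty$. For every $N\ge2$ there is $S$ with $\min_{N\le n\le2N}\rho_n\ge c$. Moreover, for every positive sequence $\varepsilon_n\to0$ there is $S$ with $\limsup_n\rho_n/\varepsilon_n=\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
We use the mappings \eqref{defS} with $\theta=\pi$. They are Bregman nonexpansive by Lemma \ref{nonexp}.

(i) Apply Lemma \ref{key} to \eqref{prof} with choice (a).

(ii) Fix $\nu\in(0,1]$ with $\alpha_n\ge\nu/n$. Note that $\varepsilon_n\to0$. For $\kappa>0$ put
$$r(t)=R(t)=\kappa\Big(\sum_{n\ge1}(\varepsilon_n^2-\varepsilon_{n+1}^2)\min\{nt,1\}\Big)^{1/2}.$$
This function is continuous, concave and nondecreasing. It is at most $\kappa\varepsilon_1$, and $r(1/n)\ge\kappa\varepsilon_n$. Since $\log n\le\sum_{j\le n}1/j$,
\begin{align*}
\int_0^{200}r(t)^2\,\frac{dt}t&=\kappa^2\sum_n(\varepsilon_n^2-\varepsilon_{n+1}^2)(1+\log(200n))\\
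&\le\kappa^2\Big(7\varepsilon_1^2+\sum_j\frac{\varepsilon_j^2}j\Big).
\end{align*}
So $(r,R)$ is a profile when $\kappa$ is small.

We claim that $t_n\ge\nu/n$. With $Sx_n=[\sigma_n,\xi_n^+]$, formula \eqref{formula} gives
$$h_{n+1}=200\alpha_n+(1-\alpha_n)\sigma_n-\tfrac12\alpha_n(1-\alpha_n)|\xi_n^+|^2\ge\sigma_n+\alpha_n .$$
If $t_{n+1}<\alpha_n$, then $\sigma_{n+1}=h_{n+1}-t_{n+1}>\sigma_n$. This forces $t_{n+1}\ge t_n$, because $t$ and $\sigma$ are nondecreasing in the height. Thus $t_{n+1}\ge\min\{t_n,\alpha_n\}$ in all cases. Since $t_1\ge195$, the claim follows.

By concavity, $r(t_n)\ge\nu r(1/n)$. So \eqref{ampa} and \eqref{pump} give
$$|\omega(x_{n+1})|\ge\min\{|\omega(x_n)|,\,10^{-4}\nu\,r(1/n)\},\qquad n\ge n_0 .$$
Together with Lemma \ref{orbit}, this yields $\rho_n\ge c\,r(1/n)\ge c\kappa\varepsilon_n$ for all $n$.

(iii) Fix $\nu$ as in (ii). The first statement is Lemma \ref{key} for \eqref{prof} with choice (b). For the second, take $2\le N_1<N_2<\cdots$ with $\varepsilon_{N_j}\le4^{-j}$. With choice (b), put
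$$r=\sum_{j\ge1}2^{-j}r^{(N_j)},\qquad R=\sum_{j\ge1}2^{-j}R^{(N_j)}.$$
This is a profile, since $r\le r_0$ and $\int_0^\infty R(t)\,dt/t\le r_0(1+1/\nu)$. Lemma \ref{key}, with $N=N_j$ and $2^{-j}r_0$ in place of $r_0$, gives $\rho_{N_j}\ge c2^{-j}$ for all $j$.
\end{proof}

\begin{thm}\label{lowG}
Let $f,C,u,x_1$ be as in \eqref{data}, let $g=\varphi=0$, and fix any admissible parameters. For every $N\ge2$ there is a Bregman nonexpansive $S:C\to C$ with $\Omega\neq\emptyset$ for which \eqref{G} is well defined and
$$\min_{n\le2N}\rho_n\ge\frac c{\sqrt{N\log N}} .$$
If $0<\inf_nn\alpha_{n,1}\le\sup_nn\alpha_{n,1}<\infty$, there is also such an $S$ with
$$\min_{N\le n\le2N}\rho_n\ge\frac c{\sqrt N}.$$
\end{thm}

\begin{proof}
Take $\theta=N^{-1/2}$ in \eqref{defS}. Apply Lemmas \ref{nonexp} and \ref{key} to the profile \eqref{prof}, with choice (a) for the first bound and choice (b) for the second.
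\end{proof}

\subsection{Matching upper bounds}

We return to the general setting of Section 2. The next proof compares $x_m$ with $x_n$ through a recursion in two indices, a device that goes back to Crandall and Liggett \cite{CrL}. Here the recursion has a favourable sign only when $m/n$ is large, and the weights are chosen accordingly.

\begin{thm}\label{upH}
Let $C$ be a nonempty bounded closed convex subset of a Hilbert space, let $f$ be regular on $C$, and let $S:C\to C$ be Bregman nonexpansive. Let $\{x_n\}$ be generated by \eqref{H}, where $\alpha_n\in(0,1)$ and $\alpha_n=a/n+O(n^{-2})$ with $a>0$. Then
\begin{equation}\label{sum}
\sum_{n=1}^\infty\frac{\rho_n^2}n\le K,
\end{equation}
with $K$ independent of $S$ and $x_1$. Moreover, $F(S)\ne\emptyset$ and $x_n\to\Proj_{F(S)}u$ strongly.
\end{thm}

\begin{proof}
Put $d_{m,n}=D_f(x_m,x_n)$ and $\Phi_n=\Phi(x_n)$; both are bounded by $K$. For $n\ge2$ put $\ell_n=\alpha_{n-1}/(1-\alpha_{n-1})$. Then $|\ell_n-a/n|\le K/n^2$, and $\|x_n-Sx_{n-1}\|\le K/n$ by Lemma \ref{step}.

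Let $m\ge n\ge2$. Inequality \eqref{left}, with $x=x_n$ and $y=x_m$, gives
$$(1+\ell_n)d_{m,n}\le D_f(x_m,Sx_{n-1})+\ell_n(\Phi_m-\Phi_n).$$
Inequality \eqref{right}, with $x=x_m$ and $y=Sx_{n-1}$, together with \eqref{BN} and \eqref{equiv}, gives
$$D_f(x_m,Sx_{n-1})\le d_{m-1,n-1}+\ell_m(\Phi_n-\Phi_m)+\frac Kmd_{m,n}+\frac K{n^2}.$$
Hence, for a constant $K_0$,
\begin{equation}\label{two}
d_{m,n}-d_{m-1,n-1}+\Big(\frac an-\frac{K_0}m\Big)d_{m,n}\le a\Big(\frac1n-\frac1m\Big)(\Phi_m-\Phi_n)+\frac{K_0}{n^2}.
\end{equation}

Put $b=\frac12\min\{a,1\}$, and fix an integer $B\ge\max\{2,4K_0/a\}$. Let
$$I_N=\{(m,n):n\ge2,\ Bn\le m\le N\},\quad W_{m,n}=\frac{(n/m)^b}{m-n},\quad V_{m,n}=\frac{n^{b-1}}{m^{b+1}}.$$
For $(m,n)\in I_N$ we have
$$\Big(\frac1n-\frac1m\Big)W_{m,n}=V_{m,n},\quad W_{m,n}\le\frac{2n^b}{m^{1+b}},\quad W_{m+1,n+1}\le\Big(1+\frac a{2n}\Big)W_{m,n}.$$
In particular, the sums of $W_{m,2}$ and of $W_{m,n}/n^2$ over $I_N$ are at most $K$. If $(m,n)\in I_N$ and $n\ge3$, then $(m-1,n-1)\in I_N$. Therefore
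$$\sum_{I_N}W_{m,n}(d_{m,n}-d_{m-1,n-1})\ge-K-\sum_{I_N}\frac a{2n}W_{m,n}d_{m,n}.$$
Multiply \eqref{two} by $W_{m,n}$ and sum over $I_N$. Since $K_0/m\le a/(4n)$ and $W_{m,n}/n\ge V_{m,n}$, we obtain
\begin{equation}\label{weighted}
\frac a4\sum_{I_N}V_{m,n}d_{m,n}\le K+a\sum_{I_N}V_{m,n}(\Phi_m-\Phi_n).
\end{equation}

For $2\le j\le N$, the coefficient of $\Phi_j$ in the last sum is the difference of
\begin{align*}
j^{-b-1}\sum_{2\le n\le j/B}n^{b-1}&=\frac{B^{-b}}{bj}+O(j^{-1-b}),\\
j^{b-1}\sum_{Bj\le m\le N}m^{-b-1}&=\frac{B^{-b}}{bj}+O(j^{-2}+j^{b-1}N^{-b}).
\end{align*}
Both estimates follow by comparison with integrals, and they remain valid for empty sums. The main terms cancel, and the errors have a sum bounded independently of $N$. So the right side of \eqref{weighted} is at most $K$.

Now let $N\to\infty$. For $m\ge2B$ we have $\sum_{2\le n\le m/B}V_{m,n}\ge c/m$. Also $V_{m,n}\le4V_{m+1,n}$ and $\|x_{m+1}-x_m\|^2\le K(d_{m,n}+d_{m+1,n})$. It follows that $\sum_m\|x_{m+1}-x_m\|^2/m\le K$. Since $\rho_m\le\|x_{m+1}-x_m\|+K/m$, this proves \eqref{sum}.

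By \eqref{sum}, $\liminf_n\rho_n=0$. So $F(S)\ne\emptyset$, by weak compactness and Lemma \ref{demi}. Let $p=\Proj_{F(S)}u$ and $\epsilon>0$. There is a number $M_\epsilon$, depending on $S$, such that
$$\Phi(p)-\Phi(x)\le\epsilon+M_\epsilon\|x-Sx\|^2,\qquad x\in C.$$
Otherwise there would be points $a_j\in C$ with $\Phi(a_j)\le\Phi(p)-\epsilon$ and $\|a_j-Sa_j\|\to0$. A weak cluster point of $\{a_j\}$ would be a fixed point at which $\Phi$ is smaller than $\Phi(p)$, a contradiction.

Put $e_n=(D_f(p,x_n)-\epsilon)_+$. Inequality \eqref{left} with $y=p$ gives
$$(1+\ell_n)e_n\le e_{n-1}+M_\epsilon\ell_n\rho_n^2 .$$
The last term is summable by \eqref{sum}. Hence $\{e_n\}$ converges and $\sum\ell_ne_n<\infty$. As $\sum\ell_n=\infty$, the limit is $0$. Since $\epsilon$ was arbitrary, $x_n\to p$.
\end{proof}

The upper bound for \eqref{G} is easier. It comes from summing the descent estimates used in \cite{GSAO}.

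\begin{thm}\label{upG}
Let $C$, $f$ and $S$ be as in Theorem \ref{upH}, let $g,\varphi$ be as in Section 2, and let $\Omega\ne\emptyset$. Suppose that \eqref{G} is well defined, that its parameters are admissible, and that $\sup_nn\alpha_{n,1}<\infty$. Then $\min_{N\le n\le2N}\rho_n\le K/\sqrt N$ for all $N\ge1$, with $K$ independent of $S$, $g$ and $\varphi$.
\end{thm}

\begin{proof}
Let $p\in\Omega$. By Lemma \ref{known} and \eqref{avg}, we have $D_f(p,v_n)\le D_f(p,x_n)$ and
\begin{multline*}
D_f(p,w_n)\le D_f(p,x_n)\\
-c\big(D_f(y_n,x_n)+D_f(z_n,y_n)+D_f(w_n,z_n)+D_f(w_n,Sz_n)\big).
\end{multline*}
By \eqref{equiv} and the Lipschitz continuity of $S$, the sum in parentheses is at least $c\rho_n^2$. Both $D_f(p,u_n)$ and $D_f(p,k_n)$ are at most $D_f(p,w_n)$, and $\inf_n\alpha_{n,3}>0$. So \eqref{avg} and \eqref{proj} give
$$D_f(p,x_{n+1})\le D_f(p,x_n)+\alpha_{n,1}D_f(p,u)-c\rho_n^2 .$$
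Summing over $N\le n\le2N$ yields $\sum_{n=N}^{2N}\rho_n^2\le K$.
\end{proof}

\section{Applications and an example}

The function in \eqref{data} is regular on $C$, so the lower and upper bounds apply to the same problems. We write $A_N\asymp B_N$ if $cB_N\le A_N\le KB_N$ for all $N\ge2$.

\begin{cor}
Let $f,C,u,x_1$ be as in \eqref{data}, and let $S$ range over the Bregman nonexpansive mappings of $C$.
\begin{enumerate}
\item[\emph{(i)}] For \eqref{H} with $\alpha_n\in(0,1)$ and $\alpha_n=a/n+O(n^{-2})$, $a>0$,
$$\sup_S\min_{n\le N}\rho_n\asymp\frac1{\sqrt{\log N}},\qquad\sup_S\rho_N\asymp1 .$$
A positive nonincreasing sequence $\{\varepsilon_n\}$ satisfies $\inf_n\rho_n/\varepsilon_n>0$ for some $S$ if and only if $\sum\varepsilon_n^2/n<\infty$.
\item[\emph{(ii)}] For \eqref{G} with admissible parameters and $\alpha_{n,1}\asymp1/n$,
$$\sup_{S,g,\varphi}\ \min_{N\le n\le2N}\rho_n\asymp\frac1{\sqrt N}.$$
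The supremum is over the problems with the given $c_1,c_2$ and $\Omega\ne\emptyset$ for which \eqref{G} is well defined.
\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{sum}, $(\log N)\min_{n\le N}\rho_n^2\le K$. So (i) follows from Theorems \ref{lowH} and \ref{upH} and the boundedness of $C$. Part (ii) follows from Theorems \ref{lowG} and \ref{upG}.
\end{proof}

The following example compares the two geometries with identical parameters.

\begin{ex}
Let $C,u,x_1$ be as in \eqref{data}, let $g=\varphi=0$, and take
$$\alpha_n=\alpha_{n,1}=\frac2{n+2},\quad\alpha_{n,2}=\alpha_{n,3}=\alpha_{n,4}=\frac{1-\alpha_n}3,\quad\gamma_{n,i}=\frac13,\quad\beta_n=\delta_n=\frac12 .$$

First let $f=\frac12\|\cdot\|^2$. Then \eqref{H} satisfies $\rho_n\le K/n$ for every nonexpansive $S$, by \cite{SS} (see also \cite{BCL}). Algorithm \eqref{G} is Halpern's iteration for the nonexpansive mapping
$$T=\tfrac13I+\tfrac12W+\tfrac16SW,\qquad W=\tfrac23I+\tfrac13S .$$
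Since $x-Tx=\frac13(x-Sx)+\frac16(Sx-SWx)$, we have $\|x-Tx\|\ge\frac5{18}\|x-Sx\|$. So \eqref{G} also satisfies $\rho_n\le K/n$.

Now let $f=\psi^*$. By Theorem \ref{lowG}, for each $N\ge2$ there is a Bregman nonexpansive mapping for which \eqref{G} has $\rho_N\ge c/\sqrt N$. By Theorem \ref{lowH}(ii), for each $\epsilon>0$ there is a single Bregman nonexpansive mapping for which \eqref{H} has
$$\inf_{n\ge2}\,(\log n)^{1/2+\epsilon}\rho_n>0 .$$
By Theorem \ref{upH}, no such mapping exists for $\epsilon=0$.
\end{ex}

\end{document}
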